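# A SHORT PROOF AND AN EXACT CONDITION FOR THE NORMAL LIMIT OF THE RANDOM-PROJECTION F-TEST

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the F-test computed after high-dimensional covariates are randomly projected to a dimension proportional to the sample size. Liu, Zhao and Huang (2023) stated that, in a factor model with fourth-moment conditions, the standardized statistic is asymptotically standard normal under the null hypothesis. We show that this statement needs a correction, and we give a short, elementary proof of the corrected theorem. Under their assumptions, and provided the statistic is defined, the limit holds if and only if the errors have zero excess kurtosis or the Mahalanobis length of the projected covariate concentrates. The length concentrates in both their pseudo-independent and their elliptical models, but it fails to do so in an example that meets all the assumptions of their theorem. We also prove their local power theorem under its original assumptions, which include independent factors with bounded densities and bounded twentieth moments.

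*Key words and phrases:* F-test, high-dimensional inference, leverage, quadratic form, random projection.

## 1. Introduction

When a regression has more covariates than observations, as is usual with gene expression data, least squares typically leaves no residual and the classical F-statistic cannot be formed. One remedy is to replace the covariates by a smaller number of random linear combinations. The resulting test is easy to compute, but its calibration for non-Gaussian data requires a limit theorem.

The model of interest is

$$y_i=\alpha_0+x_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with $x_i\in\mathbb R^p$ and $p$ much larger than $n$, and the testing problem is

$$\mathbf H_0:\beta=0\quad\text{versus}\quad \mathbf H_1:\beta\ne0.\tag{1.2}$$

For $p<n$, Box and Watson (1962) found that the design determines how sensitive the F-test is to non-normal errors. Calhoun (2011) and Anatolyev (2012) studied its null distribution when $p$ is proportional to $n$. In that regime the variance involves the excess kurtosis of the errors multiplied by the dispersion of the leverages, which are the diagonal entries of the hat matrix. Yaskov (2014) and Anatolyev and Yaskov (2017) gave conditions for asymptotically constant leverages, based on a weak law of large numbers for quadratic forms in the regressors. Wang and Cui (2013) and Steinberger (2016) obtained the null limit and the local power by controlling the extreme eigenvalues of the sample covariance matrix. Recently, Xia et al. (2026) bounded the size distortion of the F-test by Wasserstein distances from rotational invariance.

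For $p>n$, Li, Kim and Wei (2020) analyzed the randomly projected F-test for Gaussian data, and treated other distributions through the results of Steinberger (2016). Liu, Zhao and Huang (2023), henceforth LZH, considered a general factor model. Their main theorem (Theorem 1) asserts a standard normal null limit. Their argument, motivated by Diaconis and Freedman (1984), compares the projected design with a Gaussian matrix.

In this paper, we give a direct proof that uses only the Sherman–Morrison formula, the Efron–Stein inequality and Lindeberg's replacement method. It needs no Gaussian approximation of the design, no bound on extreme sample eigenvalues, no limiting spectral distribution, and no concentration of general quadratic forms in the covariates. Ridge regularization and deletion of one observation are familiar devices (Silverstein and Bai (1995); Anatolyev and Yaskov (2017)). The step that we have not seen elsewhere is to test the deletion identity on the top eigenvector of the *expected* resolvent. This reduces the problem to one scalar inequality, which yields both necessity and sufficiency.

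Theorem 1 of LZH is false as printed (Example 1), so it cannot be proved verbatim. We keep its assumptions and establish its conclusion in exactly the cases where that conclusion is true. These include both families of designs that LZH offer as instances of their assumptions. Their power theorem needs no further assumption, and we prove it as well. We have not had access to their supplement, so our account of their argument is based on their main text.

Section 2 defines the statistic. Section 3 states the results on the null limit and the power, and Section 4 treats a subset of the coefficients. Section 5 gives closing remarks. All proofs appear in the Supplementary Material that follows it.

## 2. Test Statistic

Let $X$ have rows $x_i^\top$, let $y=(y_1,\dots,y_n)^\top$, and put $J=n^{-1}\mathbf 1\mathbf 1^\top$. Let $P_k$ be a $p\times k$ matrix of independent $\mathcal N(0,1)$ entries, independent of the data. Write $H_k$ for the orthogonal projection onto the column space of $U_k=(I-J)XP_k$, and put $H=J+H_k$ and $d=k+1$. The statistic of LZH is

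$$T_n=\frac{y^\top H_ky/k}{y^\top(I-H)y/(n-d)}.$$

Their definition inverts $U_k^\top U_k$, and so presupposes that $U_k$ has rank $k$. Throughout, we require this only with probability tending to one; see also Remark S1.

Set $\rho_n=k/(n-1)$ and $M=H_k-\rho_n(I-J)$. Then

$$T_n-1=\frac{y^\top My}{\rho_n\,y^\top(I-H)y},\qquad M=(1-\rho_n)(I-J)-(I-H).\tag{2.1}$$

When $U_k$ has rank $k$, the eigenvalues of $M$ are $1-\rho_n$, $-\rho_n$ and $0$, with multiplicities $k$, $n-d$ and $1$. Hence

$$\|M\|\le1,\quad \operatorname{tr}M=0,\quad \operatorname{tr}M^2=(n-1)\rho_n(1-\rho_n),\quad M_{jj}=H_{jj}-\frac dn.\tag{2.2}$$

Here $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

## 3. Main Results

We first characterize the null limit and then turn to the power. The covariates are independent and identically distributed (i.i.d.), with a law that may depend on $n$. The errors are i.i.d. and independent of the covariates, with a fixed law of mean zero and variance $\sigma^2>0$.

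### 3.1. Asymptotic normality

The following three assumptions are those of LZH.

**Assumption 1.** *$x_i=\mu+\Gamma z_i$, where $\Gamma$ is $p\times m$ with $m\ge p$, $Ez_i=0$, $\operatorname{Var}(z_i)=I_m$, and $\operatorname{Var}(\|z_i\|^2/m)=O(m^{-1})$. The mixed moments of order four of the coordinates of $z_i$ are uniformly bounded, and vanish if some coordinate has an odd exponent.*

**Assumption 2.** *The errors have a finite fourth moment $\mu_4$.*

**Assumption 3.** *$p\gg n$ and $k/n\to\rho\in(0,1)$.*

Let $\Sigma=\Gamma\Gamma^\top$. The rank requirement forces $\operatorname{rank}\Sigma\ge k$ for large $n$, so $P_k^\top\Sigma P_k$ is almost surely invertible. Define

$$A=\Gamma^\top P_k(P_k^\top\Sigma P_k)^{-1/2},\qquad \Pi=AA^\top,\qquad R_n=\frac{z_1^\top\Pi z_1}{k}.$$

The columns of $A$ are orthonormal, and $kR_n$ is the squared Mahalanobis length of $P_k^\top(x_1-\mu)$. Finally, put

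$$\kappa=\frac{\mu_4}{\sigma^4}-3,\qquad T_n^*=\frac{T_n-1}{\sqrt{2/\{n\rho(1-\rho)\}}}.$$

**Theorem 1.** *Let Assumptions 1–3 and $\mathbf H_0$ hold. Then $T_n^*\xrightarrow{\mathcal D}\mathcal N(0,1)$ if and only if $\kappa=0$ or $R_n\to1$ in probability.*

Two lemmas give the theorem. The first concerns only the design, and the second only the errors.

**Lemma 1.** *For each $n$, let the rows $w_1^\top,\dots,w_n^\top$ of $W$ be i.i.d. in $\mathbb R^d$, where $d/n\to\rho\in(0,1)$. Suppose that, for a constant $K$,*

$$Ew_1w_1^\top=I_d,\qquad E(a^\top w_1)^4\le K\|a\|^4\quad\text{for all }a\in\mathbb R^d.\tag{3.1}$$

*Let $h$ be the first diagonal entry of the orthogonal projection onto the column space of $W$. Then $h\to\rho$ in probability if and only if $\|w_1\|^2/n\to\rho$ in probability.*

**Lemma 2.** *Let Assumption 2 hold with $\sigma=1$, and fix $s\in\mathbb R$. Uniformly over nonrandom symmetric $n\times n$ matrices $M$ with $\operatorname{tr}M=0$ and $\|M\|\le1$,*

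$$E\exp\Big(\frac{\mathrm is\,\epsilon^\top M\epsilon}{\sqrt n}\Big)=\exp\Big\{-\frac{s^2}{2n}\Big(2\operatorname{tr}M^2+\kappa\sum_jM_{jj}^2\Big)\Big\}+o(1).$$

Lemma 2 is a version of the classical limit theorem for quadratic forms (de Jong (1987); Bhansali, Giraitis and Kokoszka (2007)). We include a proof by the replacement method, which Rotar' (1979) applied to multilinear forms.

The condition on $R_n$ is easy to check.

**Corollary 1.** *Let Assumptions 1–3 and $\mathbf H_0$ hold. Then $R_n\to1$ in probability, and so $T_n^*\xrightarrow{\mathcal D}\mathcal N(0,1)$, in each of the following cases:*

*(a) $\max_{j\ne l}E(z_{1j}^2z_{1l}^2)\le1+o(1)$;*

*(b) $E(z_{1j}^2z_{1l}^2)$ is the same for all pairs $j\ne l$;*

*(c) $m=p$ and $\Sigma$ is a positive multiple of $I_p$.*

Cases (a) and (b) put no further restriction on $\Sigma$. Case (b) contains the pseudo-independence model D1 of LZH, in which these moments equal one. It also contains their elliptical model D2, in which the coordinates of $z_1$ are exchangeable.

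Assumption 1 alone is not enough, because it controls $\|z_1\|$ while the projection may favor some coordinates of $z_1$ over others.

**Example 1.** Let $m=p=2\ell$ with $\ell=n^2$, and let $\Gamma=\operatorname{diag}(2I_\ell,I_\ell)$. Take $\xi\sim\mathcal N(0,I_\ell)$, and let an independent fair coin decide whether $z_1^\top$ equals $\sqrt2(\xi^\top,0)$ or $\sqrt2(0,\xi^\top)$. Section S3 verifies that Assumption 1 holds and that $R_n$ does not tend to one in probability. By Theorem 1, the standard normal limit fails for every $\rho\in(0,1)$ and every error law with finite $\kappa\neq0$.

### 3.2. Asymptotic power function

For the power, LZH add two assumptions.

**Assumption 4.** *$\beta^\top\Sigma\beta\to0$.*

**Assumption 5.** *The coordinates of $z_i$ are independent, with densities bounded by a constant $D$ and uniformly bounded twentieth moments.*

The part of the signal that the projection misses is uncorrelated with the projected covariates, but need not be independent of them. LZH handle this through approximate conditional independence; see Leeb and Steinberger (2019) for related work on misspecified submodels. We instead estimate the mean and variance of its residual sum of squares. Let $Z$ have rows $z_i^\top$.

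**Lemma 3.** *Let Assumptions 1, 3 and 5 hold, and fix $P_k$ with $P_k^\top\Sigma P_k$ invertible. If $b$ is a unit vector with $A^\top b=0$ and $e=Zb$, then, uniformly in $P_k$ and $b$,*

$$E(H_{11}-d/n)^2=O(n^{-1}),\qquad E\{e^\top(I-H)e-(n-d)\}^2=O(n).$$

Put $\Delta_k^2=\|\Pi\Gamma^\top\beta\|^2$ and $\delta_k^2=\sigma^2+\beta^\top\Sigma\beta-\Delta_k^2$. Let $\Phi$ be the standard normal distribution function and $\zeta_\alpha=\Phi^{-1}(1-\alpha)$. The next result is Theorem 2 of LZH, in the form of their display (3.1).

**Theorem 2.** *Let Assumptions 1–5 hold. For every sequence $P_k$ with $P_k^\top\Sigma P_k$ invertible, and hence almost surely,*

$$P(T_n^*>\zeta_\alpha\mid P_k)-\Phi\Big(-\zeta_\alpha+\sqrt{\frac{n(1-\rho)}{2\rho}}\;\frac{\Delta_k^2}{\delta_k^2}\Big)\to0.$$

## 4. Testing Partial Regression Coefficients

Lemmas 1 and 2 also apply when nuisance covariates are present. Split $X=(X_1,X_2)$ into $p_1$ and $p_2$ columns, with coefficients $\beta_1$ and $\beta_2$, and let $P_{k_2}$ be an independent $p_2\times k_2$ standard Gaussian matrix. Let $H'$ and $H''$ be the orthogonal projections onto the column spaces of $(\mathbf 1,X_1)$ and $(\mathbf 1,X_1,X_2P_{k_2})$. As before, the latter matrix is required to have full column rank with probability tending to one. LZH test $\beta_2=0$ with

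$$T_{n,p_2}=\frac{y^\top(H''-H')y/k_2}{y^\top(I-H'')y/(n-1-p_1-k_2)}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, together with condition (a) or (b) of Corollary 1. Suppose that $p_1/n\to\rho_1>0$ and $k_2/n\to\rho_2>0$, with $\rho_1+\rho_2<1$. If $\beta_2=0$, then*

$$\sqrt n\,(T_{n,p_2}-1)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{2(1-\rho_1)}{\rho_2(1-\rho_1-\rho_2)}\Big).$$

This is the conclusion of Theorem 3 of LZH, under an added moment condition that D1 and D2 both satisfy.

## 5. Conclusion

The null limit of the projected F-test depends on the design only through the dispersion of its leverages. Under Assumptions 1–3, that dispersion vanishes exactly when the Mahalanobis length of the projected covariate concentrates. This observation gives a short proof of the normal limit and identifies the condition missing from the published statement. The main argument is conditional on $P_k$, so Theorem 1 also holds for any other projection matrix that is independent of the data and meets the rank and invertibility requirements.

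## Supplementary Material

We take $\sigma=1$, as $T_n$ is scale invariant. The letter $C$ denotes constants that do not depend on $n$. We use the Efron–Stein inequality in the following form (Efron and Stein (1981); Steele (1986)). If $F$ is a square-integrable function of independent random vectors and $F_j$ is any function of all but the $j$th of them, then

$$\operatorname{Var}F\le\sum_jE(F-F_j)^2.$$

Sections S1 and S2 contain the entire proof of Theorem 1.

### S1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $H$ be the projection, and take $n$ so large that $d\le n$. Write $w=w_1$ and $r=\|w\|^2/n$. By (3.1), $Er=d/n$ and $Er^2\le K$. Fix $t>0$ and define

$$S=\frac{W^\top W}{n},\quad G=(S+tI)^{-1},\quad G_1=\Big(S-\frac{ww^\top}{n}+tI\Big)^{-1},\quad q=\frac{w^\top G_1w}{n}.$$

Then $G_1$ is independent of $w$, and $0\preceq G\preceq G_1\preceq I/t$. The Sherman–Morrison formula gives

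$$Gw=\frac{G_1w}{1+q},\qquad h_t:=\frac{w^\top Gw}{n}=\frac q{1+q}.$$

Let $g\le1/t$ be the largest eigenvalue of the nonrandom matrix $EG_1$, and let $v$ be a corresponding unit eigenvector.

*Step 1: the cost of regularizing.* The singular value decomposition of $W$ shows that $WGW^\top/n\preceq H$. By exchangeability, $Eh=E\operatorname{tr}H/n$ and $Eh_t=E\operatorname{tr}(GS)/n=(d-tE\operatorname{tr}G)/n$. Therefore

$$h_t\le h,\qquad d/n-tg\le Eh_t\le Eh\le d/n.\tag{S.1}$$

*Step 2: averaging over the other rows.* Put $\bar q=E(q\mid w)=w^\top(EG_1)w/n$, so that $\bar q\le gr$. Let $G_{1j}$ be $G_1$ with row $j\ge2$ also deleted. By Sherman–Morrison, this deletion changes $q$ by at most $(w^\top G_{1j}w_j)^2/n^2$. The Efron–Stein inequality, applied given $w$, and (3.1) yield

$$E(q-\bar q)^2\le n\cdot\frac{K\,E\|w\|^4}{n^4t^4}\le\frac{K^2}{nt^4}.\tag{S.2}$$

*Step 3: bounding $g$.* We have $GS\preceq I$, and $E(GS)=E(Gww^\top)$ by exchangeability. Hence

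$$1\ge E\frac{(v^\top G_1w)(v^\top w)}{1+q}=E\frac{(v^\top G_1w)(v^\top w)}{1+\bar q}+o(1)=g\,E\frac{(v^\top w)^2}{1+\bar q}+o(1).\tag{S.3}$$

The first equality follows from (S.2) and the Cauchy–Schwarz inequality, because the numerator has second moment at most $K/t^2$. The second follows by conditioning on $w$, because $v^\top EG_1=gv^\top$.

The weight $(v^\top w)^2$ has mean one and a bounded second moment, so its product with a bounded $o_P(1)$ term has expectation $o(1)$. Now assume either of the two limits in the lemma.

- If $r\to\rho$, then $(1+\bar q)^{-1}\ge(1+g\rho)^{-1}+o_P(1)$. Thus (S.3) gives $g\le1+g\rho+o(1)$.
- If $h\to\rho$, then $(1+\bar q)^{-1}=1-h_t+o_P(1)\ge1-\rho+o_P(1)$. Thus (S.3) gives $g(1-\rho)\le1+o(1)$.

In both cases, $g\le(1-\rho)^{-1}+o(1)$.

*Step 4: comparing means.* Let $\psi(x)=x/(1-\rho+x)$ for $x\ge0$. This function is continuous, concave and strictly increasing, and $\psi(\rho)=\rho$. Steps 2 and 3 give $q\le r/(1-\rho)+o_P(1)$, and so $h_t\le\psi(r)+o_P(1)$. By boundedness and (S.1),

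$$E\{h-\psi(r)\}_+\le tg+o(1).$$

By Jensen's inequality and (S.1), $E\psi(r)-Eh\le\psi(d/n)-d/n+tg=tg+o(1)$. Since $|x|=2x_+-x$,

$$\limsup_n E|h-\psi(r)|\le\frac{3t}{1-\rho}.$$

The left side does not involve $t$, so it is zero. Thus either limit implies $h-\psi(r)\to0$ in probability, and hence implies the other. ∎

**Proof of Lemma 2.** Let $b$ be the vector of diagonal entries of $M$, let $B=M-\operatorname{diag}(b)$, and put $\eta_j=\epsilon_j^2-1$. Since $\operatorname{tr}M=0$,

$$\epsilon^\top M\epsilon=b^\top\eta+\epsilon^\top B\epsilon.$$

The right side is affine in each pair $(\epsilon_j,\eta_j)$. Replace these pairs, one at a time, by independent centered Gaussian pairs with the same covariance matrix.

At step $j$, the part involving the $j$th pair is $b_j\eta_j+2\epsilon_jL_j$, where $L_j=\sum_{l\ne j}B_{jl}\epsilon_l$ is formed from the current variables. It is independent of the pair, and $EL_j^4\le C$ because the rows of $B$ have norm at most one. Expand the exponential to second order in this part. The terms of order at most two have the same expectation before and after the replacement. With $Y=|\epsilon_j|+|\eta_j|$, taken for the original or the Gaussian pair, each remainder contributes at most

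$$\frac Cn\,E(1+2|L_j|)^3\;E\min\Big(Y^2,\frac{Y^3}{\sqrt n}\Big)=o(n^{-1}),$$

by dominated convergence. The total error is therefore $o(1)$, uniformly in $M$.

After the replacements, the form is distributed as $\xi^\top B\xi+\gamma b^\top\xi+\tau b^\top\xi'$. Here $\xi,\xi'$ are independent standard Gaussian vectors and $\gamma^2+\tau^2=\operatorname{Var}\eta_1=\kappa+2$. Pass to an eigenbasis of $B$ and use, in each coordinate,

$$Ee^{\mathrm i(\lambda\xi_1^2+c\xi_1)}=\frac{e^{-c^2/(2-4\mathrm i\lambda)}}{\sqrt{1-2\mathrm i\lambda}}=\exp\Big\{\mathrm i\lambda-\lambda^2-\frac{c^2}2+O(|\lambda|^3+|\lambda|c^2)\Big\}.$$

The values of $\lambda$ are the eigenvalues of $sB/\sqrt n$. They sum to zero, and are $O(n^{-1/2})$ because $\|B\|\le2$. The values of $c^2$ sum to $s^2\gamma^2\|b\|^2/n=O(1)$. Including the factor from $\xi'$, the characteristic function is

$$\exp\Big[-\frac{s^2}{2n}\big\{2\operatorname{tr}B^2+(\kappa+2)\|b\|^2\big\}+O(n^{-1/2})\Big].$$

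Finally, $\operatorname{tr}B^2+\|b\|^2=\operatorname{tr}M^2$. ∎

### S2. Proof of Theorem 1

The event that $U_k$ has rank below $k$ depends only on $(X,P_k)$ and has vanishing probability, so it affects none of the limits below. Under $\mathbf H_0$, we may replace $y$ by $\epsilon$ in (2.1). For a fixed symmetric matrix $B$, the form $\epsilon^\top B\epsilon$ has mean $\operatorname{tr}B$ and variance at most $C\operatorname{tr}B^2$. Hence $\epsilon^\top M\epsilon=O_P(\sqrt n)$ and $\epsilon^\top(I-H)\epsilon/n\to1-\rho$ in probability, so

$$T_n^*=\frac{\epsilon^\top M\epsilon}{\sqrt{2n\rho(1-\rho)}}+o_P(1).$$

Apply Lemma 2 given $(X,P_k)$ and use (2.2). With $D_n=n^{-1}\sum_j(H_{jj}-d/n)^2$,

$$Ee^{\mathrm isT_n^*}=e^{-s^2/2}\,E\exp\Big\{-\frac{s^2\kappa D_n}{4\rho(1-\rho)}\Big\}+o(1).\tag{S.4}$$

The variable $\kappa D_n$ is bounded and has constant sign. Therefore $T_n^*\xrightarrow{\mathcal D}\mathcal N(0,1)$ if and only if $\kappa ED_n\to0$. Since $ED_n=E(H_{11}-d/n)^2$, this means that $\kappa=0$ or $H_{11}\to\rho$ in probability.

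Now $H$ is the projection onto the column space of $W=(\mathbf 1,ZA)$. Given $P_k$, the rows $w_i^\top=(1,z_i^\top A)$ are i.i.d., and $Ew_1w_1^\top=I_d$. Assumption 1 gives

$$E(b^\top z_1)^4\le3\sum_{j,l}b_j^2b_l^2\,E(z_{1j}^2z_{1l}^2)\le C\|b\|^4,$$

so (3.1) holds with $K$ independent of $P_k$. Also, $\|w_1\|^2=1+kR_n$.

Lemma 1 is valid along any subsequence. For almost every realization of the projections, it shows that $E(|H_{11}-\rho|\mid P_k)$ and $E(|R_n-1|\wedge1\mid P_k)$ tend to zero along the same subsequences. A sequence converges in probability exactly when each subsequence has a further subsequence converging almost surely to the same limit. Hence $H_{11}\to\rho$ in probability if and only if $R_n\to1$ in probability. ∎

**Remark S1.** If $\operatorname{rank}\Sigma\ge k$ and $R_n\to1$ in probability, the rank requirement of Section 2 is automatic. Lemma 1 assumes nothing about rank. Applied as above to the first $\lfloor(1+\rho)n/2\rfloor$ rows of $W$, it shows that their rank, which is the trace of their hat matrix, is $d-o_P(n)$. By (3.1) and Cauchy–Schwarz, $P(a^\top w_1\ne0\mid P_k)\ge1/K$ for $a\ne0$. So, while the rank is below $d$, each further row raises it with conditional probability at least $1/K$. The remaining rows therefore complete the rank with probability tending to one.

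### S3. Proofs of Corollary 1, Example 1 and Theorem 3

**Proof of Corollary 1.** In case (a), let $\Pi$ be any fixed orthogonal projection of rank $k$. Its diagonal is nonnegative, so

$$E(z_1^\top\Pi z_1)^2=\sum_j\Pi_{jj}^2Ez_{1j}^4+\sum_{j\ne l}(\Pi_{jj}\Pi_{ll}+2\Pi_{jl}^2)E(z_{1j}^2z_{1l}^2)\le\{1+o(1)\}k^2+Ck,\tag{S.5}$$

uniformly in $\Pi$. Since $ER_n=1$, this gives $\operatorname{Var}R_n\to0$.

In case (b), the common value $c$ satisfies $m(m-1)c\le E\|z_1\|^4=m^2+O(m)$, so (a) holds.

In case (c), the range of $\Pi$ is uniformly distributed. Thus $R_n$ has the law of $\|z_1\|^2/m$ multiplied by $(k^{-1}\sum_{j\le k}\xi_j^2)/(m^{-1}\sum_{j\le m}\xi_j^2)$, where the $\xi_j$ are independent standard normal variables. Both factors tend to one in probability. ∎

**Verification of Example 1.** The law of $z_1$ is invariant under a change of sign of any coordinate. Moreover, $Ez_{1j}^2=1$, $Ez_{1j}^4=6$ and $\operatorname{Var}(\|z_1\|^2/m)=4/m$. Hence Assumption 1 holds. Almost surely $X$ has rank $n$, and so $U_k$ has rank $k$.

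Let $Q_1$ and $Q_2$ be the upper and lower $\ell\times k$ blocks of $P_k$, and let $\mathcal B$ be the event that $z_1$ is supported on the lower block. The inverse Wishart mean $E(Q_1^\top Q_1)^{-1}=I_k/(\ell-k-1)$ gives

$$E(R_n\mid\mathcal B)=\frac2kE\operatorname{tr}\big\{(4Q_1^\top Q_1+Q_2^\top Q_2)^{-1}Q_2^\top Q_2\big\}\le\frac1{2k}E\operatorname{tr}\big\{(Q_1^\top Q_1)^{-1}Q_2^\top Q_2\big\}=\frac{\ell}{2(\ell-k-1)}.$$

The right side tends to $1/2$. Since $P(\mathcal B)=1/2$ and $R_n\ge0$, Fatou's lemma rules out $R_n\to1$ in probability. ∎

**Proof of Theorem 3.** Take $\rho_n=k_2/(n-1-p_1)$ and $M=H''-H'-\rho_n(I-H')$. If $\beta_2=0$, then

$$T_{n,p_2}-1=\frac{\epsilon^\top M\epsilon}{\rho_n\,\epsilon^\top(I-H'')\epsilon}.$$

On the event of full rank, $\operatorname{tr}M=0$ and $\|M\|\le1$. After division by $n$, both $\operatorname{tr}M^2$ and the denominator tend in probability to $\nu=\rho_2(1-\rho_1-\rho_2)/(1-\rho_1)$.

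Given $P_{k_2}$, each of $H'$ and $H''$ is the hat matrix of some $(\mathbf 1,ZA)$, where $A$ has $p_1$ or $p_1+k_2$ orthonormal columns. By (S.5) and Lemma 1, $H'_{11}\to\rho_1$ and $H''_{11}\to\rho_1+\rho_2$ in probability. Thus $EM_{11}^2\to0$. Exchangeability and Lemma 2 now give the limit $\mathcal N(0,2/\nu)$. ∎

### S4. Proofs of Lemma 3 and Theorem 2

Here $P_k$ is fixed, $W=(\mathbf 1,ZA)$, and all bounds are uniform in $A$. We use two published inequalities for independent real variables $Y_j$ and a unit vector $a$.

- If each $Y_j$ has a density bounded by $D$, then $\sum a_jY_j$ has a density bounded by $\sqrt2D$ (Rudelson and Vershynin (2015, Theorem 1.2), based on results of Rogozin and Ball).
- If the $Y_j$ are centered and $u\ge2$, then $E|\sum a_jY_j|^u\le C_u\max_jE|Y_j|^u$. This follows from the Marcinkiewicz–Zygmund inequality.

The next lemma is of a known type; compare Yaskov (2016) and Mourtada (2022). We give a volume argument that allows for the intercept.

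**Lemma S1.** *Under the assumptions of Lemma 3, $P\{\lambda_{\min}(W^\top W)<cn\}=O(n^{-5})$ for some constant $c>0$.*

**Proof.** The variables $\|w_i\|^2/d$ are i.i.d., with mean one and bounded tenth moments. Hence $P(\operatorname{tr}W^\top W>2nd)=O(n^{-5})$.

For $a=(a_0,a')\in\mathbb R\times\mathbb R^k$, let $\phi(a)=E\exp\{-(a^\top w_1)^2/2\}$, and put $L=2\sqrt\pi D$. The density bound, Chebyshev's inequality and Fubini's theorem give, respectively,

$$\phi(a)\le\min\Big(1,\frac L{\|a'\|}\Big),\qquad \phi(a)\le e^{-a_0^2/8}+\frac{4\|a'\|^2}{a_0^2},\qquad\int\phi(a)\,da_0=\sqrt{2\pi}.$$

It follows that $\phi(a)\le\eta(T)$ for $\|a\|\ge T$, where $\eta(T)$ does not depend on $n$ and tends to zero as $T\to\infty$. To see this, use the first bound if $\|a'\|\ge\sqrt T$ and the second otherwise.

Let $V=\int_{\|a\|\ge T}e^{-\|Wa\|^2/2}\,da$, and let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. Writing $\phi^n=\phi^{n-k-2}\cdot\phi^{k+1}\cdot\phi$, we obtain

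$$EV\le\eta(T)^{n-k-2}\sqrt{2\pi}\int_{\mathbb R^k}\min\Big(1,\frac L{\|a'\|}\Big)^{k+1}da'=\eta(T)^{n-k-2}\sqrt{2\pi}\,(k+1)L^k\omega_k.$$

Suppose that $\operatorname{tr}W^\top W\le2nd$ and $\lambda_{\min}(W^\top W)<n/(T+1)^2$. Then some $a^*$ of norm $T+1$ has $\|Wa^*\|^2\le n$. The average of $\|Wa\|^2$ over the unit ball centered at $a^*$ is $\|Wa^*\|^2+\operatorname{tr}(W^\top W)/(d+2)\le3n$. By Jensen's inequality, $V\ge\omega_de^{-3n/2}$.

Since $\omega_k/\omega_d=O(\sqrt k)$, Markov's inequality bounds the probability of this event by $C^n\eta(T)^{n-k-2}$, with $C$ independent of $T$. As $\rho<1$, a large fixed $T$ makes this at most $e^{-n}$ for large $n$. ∎

**Proof of Lemma 3.** Let $S_0=\sum_{j\ge3}w_jw_j^\top$ and $\mathcal E=\{S_0\succeq cnI\}$. Lemma S1, applied to $n-2$ rows, gives $P(\mathcal E^c)=O(n^{-5})$ for a suitable $c>0$.

On $\mathcal E$, let $Q=(w_j^\top S_0^{-1}w_l)_{j,l\le2}$. By Woodbury's formula, the upper left $2\times2$ block of $I-H$ is $(I+Q)^{-1}$. Hence

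$$|H_{11}-H_{22}|=\frac{|Q_{11}-Q_{22}|}{\det(I+Q)}\le|Q_{11}-Q_{22}|.$$

Independence of the coordinates of $z_1$ gives $\operatorname{Var}(w_1^\top Bw_1)\le C\operatorname{tr}B^2$ for symmetric $B$, and $\operatorname{tr}S_0^{-2}\le C/n$ on $\mathcal E$. Therefore $E(H_{11}-H_{22})^2=O(n^{-1})$. On $\mathcal E$ we also have $H_{11}-d/n=n^{-1}\sum_j(H_{11}-H_{jj})$. Jensen's inequality and exchangeability give the first assertion.

Next, let $F=e^\top(I-H)e=\min_a\|e-Wa\|^2$ and $\hat e=(I-H)e$. Let $F_1$ be the same minimum with the first observation deleted. On $\mathcal E$, its minimizer $\hat a$ satisfies $\|\hat a\|^2\le\sum_{j\ge2}e_j^2/(cn)$. Put $\tilde e=e_1-\hat a^\top w_1$ on $\mathcal E$, and $\tilde e=0$ otherwise. Both $\hat a$ and $\mathcal E$ are determined by $z_2,\dots,z_n$, and $E(e_1w_1)=0$. Hence

$$E\tilde e^4\le C,\qquad E(e_1\tilde e)=P(\mathcal E).$$

On $\mathcal E$, the deletion formulas of least squares read

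$$\hat e_1=(1-H_{11})\tilde e,\qquad F-F_1=(1-H_{11})\tilde e^2.$$

Off $\mathcal E$, both $|e_1\hat e_1|$ and $|F-F_1|$ are at most $\|e\|^2$. By Cauchy–Schwarz, $E(\|e\|^{2u}1_{\mathcal E^c})=O(n^{u-5/2})$ for $u=1,2$.

The Efron–Stein inequality now gives $\operatorname{Var}F\le nE(F-F_1)^2=O(n)$. Exchangeability, the first assertion and Cauchy–Schwarz give

$$\frac{EF}n=E(e_1\hat e_1)=\Big(1-\frac dn\Big)P(\mathcal E)-E\Big\{\Big(H_{11}-\frac dn\Big)e_1\tilde e\Big\}+O(n^{-3/2})=1-\frac dn+O(n^{-1/2}).$$

These two bounds prove the second assertion. ∎

**Proof of Theorem 2.** By Lemma S1, $U_k$ has rank $k$ with probability tending to one. Put $f=Z\Gamma^\top\beta$ and $\theta=\beta^\top\Sigma\beta$, so that $\theta\to0$. In (2.1), we may replace $y$ by $f+\epsilon$.

The $f_i$ are i.i.d. and centered, with variance $\theta$ and fourth moment at most $C\theta^2$. Hence

$$f^\top(I-J)f=(n-1)\theta+O_P(\theta\sqrt n).$$

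Also, $(I-H)f=(I-H)Z(I-\Pi)\Gamma^\top\beta$ and $\|(I-\Pi)\Gamma^\top\beta\|^2=\theta-\Delta_k^2$. By Lemma 3,

$$f^\top(I-H)f=(n-d)(\theta-\Delta_k^2)+O_P(\theta\sqrt n).$$

The second identity in (2.1) then gives $f^\top Mf=(n-d)\Delta_k^2+o_P(\sqrt n)$.

Since $E(f^\top M\epsilon)^2\le E\|f\|^2=n\theta=o(n)$, the cross term is $o_P(\sqrt n)$, and $y^\top(I-H)y/n\to1-\rho$ in probability. As $\delta_k^2\to1$, we obtain

$$T_n^*=\frac{\epsilon^\top M\epsilon}{\sqrt{2n\rho(1-\rho)}}+\{1+o_P(1)\}\lambda_n+o_P(1),\qquad \lambda_n=\sqrt{\frac{n(1-\rho)}{2\rho}}\;\frac{\Delta_k^2}{\delta_k^2}.$$

The first term tends to $\mathcal N(0,1)$ by Lemma 2 and the first assertion of Lemma 3. Every subsequence has a further subsequence along which $\lambda_n\to\lambda\in[0,\infty]$. Along it, both $P(T_n^*>\zeta_\alpha\mid P_k)$ and $\Phi(\lambda_n-\zeta_\alpha)$ tend to $\Phi(\lambda-\zeta_\alpha)$, where $\Phi(\infty)=1$. ∎
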